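# Learning under Worker Churn: A Profit Guarantee for Video Crowdsourcing That Is Minimax Tight on Lifespan Schedules

Claude

*Autonomous unpublished manuscript*

***Abstract*—A crowdsourcing platform for video analytics must choose workers and frame rates before it knows their costs, and must keep an accuracy promise while workers come and go. Chen et al. bound the loss in average profit by $(B+W)/V$, where $W$ is an undetermined learning error. We determine the cost of learning up to universal constants. We assume known accuracy profiles, sub-Gaussian costs, bounded expected profit per slot, and availability that does not react to the dispatch. Let $\Phi_T$ be the maximum of $\sum_n w_n\sqrt{m_n}$ over all assignments of the subtasks of $T$ slots to available workers, where $m_n$ is the load of worker $n$ and $w_n$ is the scale of its cost uncertainty. Knowing neither the horizon nor future availability, our dispatcher has expected regret at most $16\,\mathbb E\Phi_T+1$. Its cumulative accuracy deficit is almost surely $O(\sqrt{T\log T})$, without Slater's condition. Conversely, fix any schedule in which each worker is present during one interval and each subtask offers two workers or a factor-two range of frame rates. Then every dispatcher has worst-case regret at least $10^{-4}\Phi_T$, even if it knows the schedule. This lower bound can fail when workers rejoin.**

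## I. Introduction

In mobile crowdsourcing for video analytics, a platform splits videos into subtasks and sends them to recruited devices. Its revenue grows with the accuracy of the results, and it pays for the energy that the devices spend. Chen et al. [1] combine Lyapunov optimization [2] with a volatile bandit [3] to maximize profit under a long-term accuracy constraint. Their main theorem states that

$$\lim_{T\to\infty}\frac1T\sum_{t}\mathbb E[U^t]\ \ge\ p^{opt}-\frac{B+W}{V}. \tag{1}$$

Here $U^t$ is the profit in slot $t$, $p^{opt}$ is the optimal average profit, $V$ is a control parameter, $B$ is a constant, and $W$ bounds the learning error in a slot. This leaves open how much profit the turnover of workers must cost. An answer faces three difficulties.

First, the error $W$ is not determined. Its estimate in [1] grows with the number of changes in the worker set and with inverse gaps between workers. Those gaps move with the accuracy queue and can approach zero.

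Second, the right amount of exploration depends on the whole availability pattern. A short-lived worker in a large crowd deserves less attention than one of two long-lived workers. The platform does not know in advance which case it faces.

Third, lifespans overlap on many time scales. One cheap, long-lived worker can make it unnecessary to learn about many others. Lower bounds for separate periods therefore cannot simply be added.

Existing results do not settle the question. For $N$ arms with changing availability and $S$ decisions, confidence-bound methods give regret $O(\sqrt{NS\log S})$; see [5]–[7]. MOSS-type methods remove the logarithm for a fixed set of arms [8]–[11]. Recent constrained bandit methods give $\tilde O(\sqrt T)$ regret and violation without Slater's condition [12], [13]. We know of no published constant-factor characterization for individual lifespan patterns, even without a constraint.

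In this paper we give one, through the *churn value* $\Phi_T$ defined in (3). Under the assumptions of Section II we prove the following.

- **Profit.** One algorithm has regret at most $16\,\mathbb E\Phi_T+1$ at every horizon (Theorem 1). The bound has no logarithm, gap, epoch count or control parameter.
- **Accuracy.** The same algorithm meets the long-term accuracy constraint almost surely, without Slater's condition (Theorem 2).
- **Optimality.** On *each* schedule with one interval per worker and a nondegenerate choice at every subtask, the minimax regret is at least $10^{-4}\Phi_T$ (Theorem 3).

The upper and lower bounds use the same device. The algorithm hands out virtual tokens among the available workers, and the token counts set its confidence widths. Those counts also define the hard instance, whose overlaps are controlled by the Hardy–Littlewood maximal inequality.

## II. System Model

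### A. Preliminary Examples

Suppose that $k$ workers are all replaced every $L$ subtasks, with $k$ dividing $L$. Each group poses a new bandit problem, so one expects a loss of order $\sqrt{k/L}$ per subtask forever.

Now suppose that two workers serve all $S$ subtasks, and that $S$ others appear for the first subtask only. The bound $\sqrt{NS}$ is then linear in $S$, although the problem is essentially a two-armed bandit. A sharp guarantee must distinguish these two patterns.

### B. System Settings and Models

**TABLE I. Main notation**

| Symbol | Meaning |
|---|---|
| $\mathcal K^t$, $K^t$ | Subtasks of slot $t$, and their number |
| $\mathcal N_\tau$ | Arms available for subtask $\tau$ |
| $a_\tau$, $g_\tau$ | Accuracy and revenue functions |
| $c_n$ | Unknown mean cost of arm $n$ per unit frame rate |
| $w_n=F_n\sigma_n$ | Largest frame rate times cost scale |
| $\theta_n$, $\ell_n$ | Samples and tokens held by arm $n$ |

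**Workers and subtasks.** Each slot has a bounded number $K^t\ge1$ of subtasks, announced at its start. Subtasks are numbered $\tau=1,2,\dots$ across slots and are dispatched one at a time.

An *arm* is a worker over a period in which its cost distribution is fixed. If costs persist, an arm is a worker. If costs are learned anew for each task, as in [1], an arm is a task–worker pair.

At subtask $\tau$ the platform sees a finite nonempty set $\mathcal N_\tau$. It chooses an arm $n\in\mathcal N_\tau$ and a frame rate $f$ from a known nonempty compact subset of $[1,F_n]$, which may depend on $\tau$.

**Accuracy and revenue.** The accuracy $a_\tau(n,f)\in[0,1]$ and the revenue $g_\tau(n,f)$ are known before the choice and are continuous in $f$. This includes the profiled functions of [1]. Concavity is not required.

**Costs.** The $k$-th dispatch to arm $n$ costs $fX_{n,k}$ and reveals $X_{n,k}$. In the notation of [1], this is a sample of $\omega_n(\mu+\gamma\alpha r_n^2)$. The platform knows $b_n$ and $\sigma_n>0$ such that the mean $c_n$ satisfies

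$$c_n\in[b_n,b_n+\sigma_n],\qquad \mathbb E\,e^{s(X_{n,k}-c_n)}\le e^{s^2\sigma_n^2/8}\quad(s\in\mathbb R).$$

The second condition holds for samples in $[b_n,b_n+\sigma_n]$, and for Gaussian samples with standard deviation at most $\sigma_n/2$. Put $w_n=F_n\sigma_n$.

**Exogenous inputs.** Let $(\mathcal G_t)$ be a filtration such that $\mathcal G_t$ contains the data of slots $1,\dots,t$, including the cost distributions of all arms seen so far. Let $\mathcal G$ be generated by all the $\mathcal G_t$. We assume that, given $\mathcal G$, the samples $X_{n,k}$ are independent and have these distributions. Thus availability may be arbitrary, but it does not react to samples or to the dispatch.

**Profit.** For decisions $(n_\tau,f_\tau)$, define

$$U^t=\sum_{\tau\in\mathcal K^t}\big(g_\tau(n_\tau,f_\tau)-f_\tau c_{n_\tau}\big),\qquad a^t=\frac1{K^t}\sum_{\tau\in\mathcal K^t}a_\tau(n_\tau,f_\tau).$$

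The realized profit has the same expectation as $U^t$. We assume that

$$\sum_{\tau\in\mathcal K^t}\max_{n,f}\big(|g_\tau(n,f)-fc_n|+w_n\big)\le\Gamma$$

for a constant $\Gamma$, which the platform need not know.

### C. Problem Formulation

The platform maximizes profit subject to an average accuracy of at least $A^{min}\in[0,1]$.

A *benchmark policy* $\Pi$ makes $\mathcal G_t$-measurable decisions in slot $t$, so it knows the mean costs. Fix a known $H\ge0$. Call $\Pi$ *$\delta$-feasible* if there are $\mathcal G_t$-measurable variables $h_t\in[0,H]$ with

$$\mathbb E\big[A^{min}-a^{\Pi,t}+h_t\,\big|\,\mathcal G_{t-1}\big]\le h_{t-1}+\delta\qquad(t\ge1). \tag{2}$$

We assume that such a policy exists for every $\delta>0$. The regret is

$$\mathrm{Reg}_T=\lim_{\delta\downarrow0}\ \sup_{\Pi\ \delta\text{-feasible}}\ \sum_{t=1}^T\mathbb E\big[U^{\Pi,t}-U^t\big].$$

This covers two standard benchmarks.

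*I.i.d. slots.* Suppose the slots are i.i.d. up to the names of the arms, and the constraint is feasible. For every $\delta>0$, some stationary randomized policy has $\mathbb E[A^{min}-a^{\Pi,t}]\le\delta$ and $\mathbb EU^{\Pi,t}\ge p^{opt}-\delta$ [2, Theorem 4.5]. Taking $H=0$ gives $\mathrm{Reg}_T\ge Tp^{opt}-\sum_t\mathbb EU^t$. Here $p^{opt}$ is the *constrained* optimum. The text of [1] describes it as unconstrained, but its proof uses these constrained policies.

*Arbitrary fixed inputs.* Any offline plan whose accuracy deficit is at most $H$ on every window of slots is $0$-feasible. Take $h_t$ to be $H$ minus the plan's own deficit queue after slot $t$.

Finally, an *assignment* sends each subtask $\tau$ of the first $T$ slots to an arm in $\mathcal N_\tau$. If it sends $m_n$ subtasks to arm $n$, its value is $\sum_nw_n\sqrt{m_n}$. The **churn value** is

$$\Phi_T=\max_{\text{assignments}}\ \sum_n w_n\sqrt{m_n}. \tag{3}$$

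With unit weights, $\Phi_T\le\sqrt{NS}$ for $N$ arms and $S$ subtasks. In the first example of Section II-A, $\Phi_T=S\sqrt{k/L}$ when $L$ divides $S$. In the second, $\Phi_T\le1+\sqrt{2S}$.

## III. Online Algorithm Design

Algorithm 1 turns the accuracy deficit into a price. Algorithm 2 dispatches each subtask at that price.

### A. Lyapunov-based Pricing

We use an exponential Lyapunov function, an idea used for long-term constraints in [15]. Set

$$\eta_t=\frac12\sqrt{\frac{\ln(t+1)}{(1+H)t}},\qquad \beta_t=\frac1{(1+H)\,t(t+1)}.$$

Both sequences decrease, $\eta_t\le1/2$, and $(1+H)\sum_t\beta_t=1$.

**Algorithm 1: Accuracy Pricing.** Start with $q(1)=0$. In slot $t$:

1. Set $P_t=\beta_te^{\eta_tq(t)}$ and $\lambda_t=\eta_tP_t$.
2. Call Algorithm 2 for each subtask in $\mathcal K^t$.
3. Set $q(t+1)=\big[q(t)+A^{min}-a^t-(1+H)\eta_t\big]^+$.

### B. Dispatch upon Tokens

Each arm has a sample count $\theta_n$ and a token count $\ell_n$, both initially zero. Let $\hat c_{n,k}$ be the mean of its first $k$ samples, and let $\ln^+x=\max\{\ln x,0\}$. The cost index is $\underline c_n=b_n$ if $\theta_n=0$, and otherwise

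$$\underline c_n=\max\left\{b_n,\ \hat c_{n,\theta_n}-\sigma_n\sqrt{\frac1{\theta_n}\ln^+\frac{\ell_n+1}{\theta_n}}\right\}. \tag{4}$$

**Algorithm 2: Token Dispatch.** For subtask $\tau$ in slot $t$:

1. Choose $(n_\tau,f_\tau)$ to maximize $g_\tau(n,f)+\lambda_ta_\tau(n,f)/K^t-f\,\underline c_n$.
2. Observe the cost sample and increase $\theta_{n_\tau}$ by one.
3. Give one token to an arm maximizing $w_n/\sqrt{\ell_n+1}$ over $\mathcal N_\tau$, breaking ties by order of first appearance.

The arm that receives the token need not be the arm dispatched. Tokens depend only on availability and weights, so they are $\mathcal G$-measurable.

Index (4) is the MOSS index [8], with the token count in place of the horizon divided by the number of arms. Step 3 is a weighted form of the balancing rule from online matching [17], [18].

## IV. Performance Analysis

Lemmas 1–3 bound the learning error, and Lemma 4 handles the constraint. Together they give Theorems 1 and 2. Lemmas 1 and 5 give Theorem 3.

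**Preliminaries.** Fix $T$. Let $\ell_n(\tau)$ be the token count just before subtask $\tau$, and let $L_n$ be the count after slot $T$. Put $\Psi=\sum_nw_n\sqrt{L_n}$. Sums over $\tau$ run over the first $T$ slots.

**Lemma 1.** *For every assignment with loads $(m_n)$,*

$$\sum_n\frac{w_nm_n}{\sqrt{L_n+1}}\le\sum_\tau\max_{n\in\mathcal N_\tau}\frac{w_n}{\sqrt{\ell_n(\tau)+1}}\le2\Psi .$$

*Moreover, $\Psi\le\Phi_T\le\frac52\Psi$.*

*Proof.* See Appendix A. □

Let $D_{n,\tau}$ be the supremum of $F_n(\underline c_n-c_n)^+$ over all sample counts $\theta_n\ge0$, with $\ell_n=\ell_n(\tau)$ in (4).

**Lemma 2.** *Conditionally on $\mathcal G$, for all $x,u>0$,*

$$\mathbb P(D_{n,\tau}>x)\le\frac{4w_n^2}{(\ell_n(\tau)+1)x^2},\qquad \sum_{k\ge1}\mathbb E\big(F_n(c_n-\hat c_{n,k})-u\big)^+\le\frac{w_n^2}{2u}.$$

*Proof.* See Appendix B. □

**Lemma 3.** *Run Algorithm 2 with any prices $\lambda_t$ that are bounded for $t\le T$ and determined by the past. For every benchmark policy $\Pi$,*

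$$\mathbb E\sum_{t=1}^T\Big[U^{\Pi,t}-U^t+\lambda_t\big(a^{\Pi,t}-a^t\big)\Big]\le16\,\mathbb E\Psi .$$

*Proof.* See Appendix C, using Lemmas 1 and 2. □

**Lemma 4.** *Under Algorithm 1, every $\delta$-feasible $\Pi$ satisfies*

$$\mathbb EP_{T+1}\le1+\mathbb E\sum_{t=1}^T\lambda_t\big(a^{\Pi,t}-a^t\big)+\delta\sum_{t=1}^T\mathbb E\lambda_t .$$

*Proof.* See Appendix D. □

**Theorem 1 (Profit).** *Under the assumptions of Section II, Algorithms 1 and 2 achieve, for every $T$,*

$$\mathrm{Reg}_T\le16\,\mathbb E\Phi_T+1 .$$

*In particular, for i.i.d. slots,*

$$\frac1T\sum_{t=1}^T\mathbb EU^t\ \ge\ p^{opt}-\frac{16\,\mathbb E\Phi_T+1}{T}.$$

**Theorem 2 (Accuracy).** *Under the same assumptions, for every $T$ and $\rho\in(0,1)$, with probability at least $1-\rho$,*

$$\sum_{t=1}^T(A^{min}-a^t)\le\sqrt{(1+H)T\ln(T+1)}+\frac1{\eta_{T+1}}\ln\frac{1+18\Gamma T}{\rho\,\beta_{T+1}} .$$

*Hence, almost surely, the cumulative deficit is at most $O(\sqrt{T\log T})$ and $\liminf_T\frac1T\sum_ta^t\ge A^{min}$.*

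*Proof of Theorems 1 and 2.* See Appendix E, combining Lemmas 3 and 4. □

A *schedule* is a deterministic choice of the slots, the sets $\mathcal N_\tau$, and the constants $F_n,\sigma_n$. It is a *lifespan schedule* if each $I_n=\{\tau:n\in\mathcal N_\tau\}$ is a nonempty interval of consecutive subtasks. This is the availability model of [1], where a returning worker counts as new. A schedule is *nondegenerate* if every subtask has at least two available arms, or a single arm with $F_n\ge2$.

**Lemma 5.** *In a lifespan schedule, let $\xi_n$ be independent Bernoulli variables with means $p_n=L_n/(16|I_n|)$. For all numbers $v_n\ge0$,*

$$\sum_\tau\mathbb E\max_{n\in\mathcal N_\tau}v_n\xi_n\ \ge\ \frac1{32}\sum_nv_nL_n .$$

*Proof.* See Appendix F. □

**Theorem 3 (Optimality on each schedule).** *Fix $A^{min}<1$ and a nondegenerate lifespan schedule of $T$ slots, with frame rates ranging over $[1,F_n]$. There are constants $b_n$, and accuracy and revenue functions common to all arms and subtasks, with the following property. For every dispatcher there are two-point cost distributions on $[b_n,b_n+\sigma_n]$ under which*

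$$\mathrm{Reg}_T\ge10^{-4}\,\Phi_T .$$

*The dispatcher may be randomized, know the schedule, and ignore the accuracy constraint.*

*Proof.* See Appendix G, combining Lemmas 1 and 5. □

On each such schedule, the minimax regret therefore lies between $10^{-4}\Phi_T$ and $16\Phi_T+1$. Advance knowledge of all lifespans improves it by at most a constant factor, apart from the additive 1. We have not optimized the constants.

## V. Consequences and Result Analysis

The results of this section are analytical; we report no experiments.

### A. Comparison with the Original Guarantee

**Corollary 1.** *Suppose that slots are i.i.d. and each arm appears in only one slot. Let $\varphi=\mathbb E\Phi_1$. Algorithms 1 and 2 earn at least $p^{opt}-16\varphi-1/T$ per slot in expectation.*

*Conversely, let $A^{min}<1$ and fix a nondegenerate one-slot lifespan schedule with churn value $\varphi$. There is an i.i.d. environment repeating it with fresh arms in which every dispatcher earns at most $p^{opt}-10^{-4}\varphi$ per slot in expectation, for every $T$.*

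*Proof.* See Appendix G. □

Thus the limiting loss $(B+W)/V$ in (1) is replaced by $16\varphi$, and no general guarantee can do better by more than a constant factor. Any valid $W$ in (1) must satisfy $B+W\ge10^{-4}V\varphi$ in these environments. So when costs are fresh in each task, letting $V\to\infty$ cannot close the gap to $p^{opt}$, contrary to the discussion in [1].

If instead costs persist in a fixed finite pool, Theorem 1 gives an average loss of $O(T^{-1/2})$.

### B. Large Gaps

The algorithm also has a logarithmic bound without the epoch factor of [1, Lemma 1]. Define

$$z_\tau(n,f)=g_\tau(n,f)+\lambda_ta_\tau(n,f)/K^t-fc_n,\qquad r_\tau=\max_{n,f}z_\tau(n,f)-z_\tau(n_\tau,f_\tau).$$

**Proposition 1.** *Consider a task of $K$ consecutive subtasks in one slot, whose arms are available to no other task. Conditionally on $\mathcal G$ and the earlier history, for every $\Delta>0$,*

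$$\mathbb E\sum_{\tau\text{ in the task}}r_\tau\mathbf 1\{r_\tau\ge\Delta\}\le\frac{60\,(1+\ln(K+1))}{\Delta}\sum_{n\text{ in the task}}w_n^2 .$$

*Proof.* See Appendix H. □

This bound uses one threshold $\Delta$ for all arms. We do not claim that it dominates bounds with individual gaps on every instance.

### C. Rejoining Workers

Theorem 1 allows an arm to leave and return. Theorem 3 does not extend to that case.

**Proposition 2.** *For each $J\ge2$ there is a schedule with $N=2^J$ arms, $F_n=\sigma_n=1$, at least two arms per subtask, and $\Phi_T=N\sqrt J$, with the following property. Suppose all arms have the same revenue and the same accuracy, which is at least $A^{min}$. Then one dispatcher has regret $O(N\log J)$ for all admissible cost distributions.*

*Proof.* See Appendix I. □

The ratio between $\Phi_T$ and the minimax regret is then at least of order $\sqrt{\log N}/\log\log N$. The constant-factor lower bound thus depends on the interval structure of lifespans.

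## VI. Related Work

### A. Dispatch under Long-term Constraints

The model comes from Chen et al. [1]. Lyapunov control was combined with volatile bandits in [4] and with sleeping bandits in [6].

Guo et al. [12] obtain $\tilde O(\sqrt T)$ regret and violation for contextual bandits without Slater's condition. Ben Yahmed [13] obtains $O(\sqrt{T\log T})$ regret, and logarithmic regret under non-degeneracy. Both allow unknown constraints and general function classes, which we do not. Yu et al. [14] remove Slater's condition in online convex optimization with stochastic constraints.

We therefore do not claim the order of the violation in Theorem 2 as new. Our contribution is to attain it together with regret of the optimal order for the given lifespans.

### B. Bandits with Changing Arms

Sleeping bandits are studied in [5], and Huang et al. [7] give recent worst-case bounds with logarithmic factors. Summing ordinary confidence widths along the dispatched arms gives $O(\Phi_T\sqrt{\log(NS)})$, which is the natural baseline for Theorem 1. Under persistent churn, its extra factor multiplies a loss that does not vanish.

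Mortal bandits [21] and short-lived bandits [22] draw the arm means from a prior. Ballooning bandits [23] and arriving-arm bandits [24] consider growing arm sets. Theorem 3 instead treats each pattern of arrivals and departures, with worst-case means and unequal weights.

### C. Techniques

MOSS is due to Audibert and Bubeck [8]. Anytime versions appear in [9], [10], and a combinatorial version in [11]. Our error decomposition follows Garivier et al. [10], and Lemma 2 is the usual peeling argument.

Lemma 4 uses the elementary inequality behind the Prod algorithm [16]. Lemma 5 uses the maximal inequality of [19] through the standard Carleson embedding argument. Proposition 2 uses subsampling, as in many-armed bandits [25].

The new steps are the use of tokens to set the confidence levels and the construction of a matching prior from those tokens.

## VII. Conclusion

For exogenous availability, the churn value bounds the profit lost to learning under a long-term accuracy promise. On every nondegenerate lifespan schedule this bound is minimax tight up to constants, and one online algorithm attains it. We do not treat departures caused by the dispatch itself. We also do not give a constant-factor characterization for workers who rejoin.

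## Appendix

### A. Proof of Lemma 1

The first inequality holds because $\ell_n(\tau)\le L_n$. The maximum at subtask $\tau$ is attained by the arm that receives the token. Hence the middle sum equals $\sum_nw_n\sum_{k=1}^{L_n}k^{-1/2}\le2\Psi$.

The tokens form an assignment, so $\Psi\le\Phi_T$. For the reverse bound, take any assignment. If $L_n=0$, then $\sqrt{m_n}\le m_n=m_n/\sqrt{L_n+1}$, since $m_n$ is an integer. If $L_n\ge1$, then

$$\sqrt{m_n}\le\frac{m_n}{\sqrt{L_n+1}}+\frac{\sqrt{L_n+1}}4\le\frac{m_n}{\sqrt{L_n+1}}+\frac{\sqrt{2L_n}}4 .$$

Multiplying by $w_n$ and summing gives $\Phi_T\le(2+\sqrt2/4)\Psi\le\frac52\Psi$. □

### B. Proof of Lemma 2

By scaling, take $F_n=\sigma_n=1$. Write $m=\ell_n(\tau)+1$ and $Z_k=k(\hat c_{n,k}-c_n)$. Doob's inequality for the exponential of $Z_k$ gives the maximal Hoeffding bound

$$\mathbb P\Big(\max_{k\le M}Z_k\ge y\Big)\le e^{-2y^2/M}\qquad(y>0).$$

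Since $b_n\le c_n$, the event $D_{n,\tau}>x$ implies $Z_k>kx+\sqrt{k\ln^+(m/k)}$ for some $k\ge1$. If $k\in(M/2,M]$, this threshold is at least $Mx/2+\sqrt{(M/2)\ln^+(m/M)}$. That block of indices therefore contributes probability at most

$$e^{-Mx^2/2-\ln^+(m/M)}\le\frac Mm\,e^{-Mx^2/2}\le\frac2m\int_{M/2}^Me^{-yx^2/2}\,dy .$$

Summing over $M=1,2,4,\dots$ gives $4/(mx^2)$.

For the second claim, Hoeffding's bound gives

$$\sum_{k\ge1}\mathbb E(c_n-\hat c_{n,k}-u)^+\le\int_u^\infty\sum_{k\ge1}e^{-2kx^2}dx\le\int_u^\infty\frac{dx}{2x^2}=\frac1{2u}. \qquad\square$$

### C. Proof of Lemma 3

Condition on $\mathcal G$. Let $z_\tau$ be as in Section V-B, and put $Q_\tau=F_{n_\tau}(c_{n_\tau}-\underline c_{n_\tau})^+$, using the index at subtask $\tau$. Step 1 of Algorithm 2 implies, for every available decision $(n,f)$,

$$z_\tau(n,f)-z_\tau(n_\tau,f_\tau)\le D_{n,\tau}+Q_\tau . \tag{5}$$

With $\Pi$'s decisions substituted, the left sides sum to the quantity in the lemma. We bound the two terms on the right separately.

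*The benchmark's arms.* Integrating Lemma 2, with $\int_0^\infty\min\{1,s^2/x^2\}dx=2s$, gives

$$\mathbb ED_{n,\tau}\le\frac{4w_n}{\sqrt{\ell_n(\tau)+1}}.$$

The arm chosen by $\Pi$ is $\mathcal G$-measurable. By Lemma 1, these terms contribute at most $8\Psi$.

*The dispatched arms.* Let $m_n$ be the number of dispatches to $n$, and put $u_n=w_n/\sqrt{L_n+1}$. Each dispatch to $n$ has $Q_\tau\le w_n$, because $\underline c_n\ge b_n$. So an arm with $L_n=0$ contributes at most $m_nu_n$.

For $L_n\ge1$, separate the first dispatch and use (4). The arm contributes at most

$$m_nu_n+w_n+\sum_{k\ge1}\big(F_n(c_n-\hat c_{n,k})-u_n\big)^++w_n\sum_{k\ge1}\sqrt{\frac1k\ln^+\frac{L_n+1}k}.$$

By Lemma 2, the first series has expectation at most $w_n\sqrt{L_n+1}/2$. The second series has decreasing terms, so it is at most

$$\int_0^{L_n+1}\sqrt{\frac1x\ln\frac{L_n+1}x}\,dx=\sqrt{2\pi(L_n+1)}.$$

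As $L_n+1\le2L_n$, the terms other than $m_nu_n$ have total expectation at most

$$\big(1+1/\sqrt2+2\sqrt\pi\big)w_n\sqrt{L_n}\le6w_n\sqrt{L_n}.$$

Lemma 1 gives $\sum_nm_nu_n\le2\Psi$ on every sample path. Hence $\mathbb E\sum_\tau Q_\tau\le8\Psi$. Adding the two parts and averaging over $\mathcal G$ proves the lemma. □

### D. Proof of Lemma 4

Write $d_t=A^{min}-a^t\in[-1,1]$ and $\eta=\eta_t$. Use the monotonicity of $\eta_t$ and $\beta_t$, the bound $e^{x^+}\le1+e^x$, and the bound $e^{y-y^2}\le1+y$ for $|y|\le1/2$. They give

$$P_{t+1}\le\beta_{t+1}+P_te^{\eta d_t-(1+H)\eta^2}\le\beta_{t+1}+P_t(1+\eta d_t)e^{-H\eta^2}.$$

For $h\in[0,H]$ we also have

$$(1+\eta d_t)(1+\eta h)\le(1+\eta d_t+\eta h)\,e^{H\eta^2}.$$

Indeed, if $d_t<0$, the cross term is nonpositive and $1+\eta d_t+\eta h>0$. If $d_t\ge0$, the cross term is at most $H\eta^2$ and $1+\eta d_t+\eta h\ge1$.

Put $\tilde P_t=P_t(1+\eta_th_{t-1})=P_t+\lambda_th_{t-1}$. Since $\tilde P_{t+1}\le P_{t+1}(1+\eta h_t)$, the two displays imply

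$$\tilde P_{t+1}\le(1+H)\beta_{t+1}+\tilde P_t+\lambda_t(d_t+h_t-h_{t-1}).$$

Also $\tilde P_1\le(1+H)\beta_1$. Summing gives

$$P_{T+1}\le1+\sum_{t=1}^T\lambda_t\big(a^{\Pi,t}-a^t\big)+\sum_{t=1}^T\lambda_t\big(A^{min}-a^{\Pi,t}+h_t-h_{t-1}\big).$$

The price $\lambda_t$ depends only on the earlier slots and on samples of arms seen in them. So $\mathbb E[\lambda_t\mid\mathcal G]$ is nonnegative and $\mathcal G_{t-1}$-measurable. Conditioning on $\mathcal G$ and applying (2) bounds the expectation of the last sum by $\delta\sum_t\mathbb E\lambda_t$. □

### E. Proof of Theorems 1 and 2

Since $q(t)\le t$, the prices are bounded for fixed $T$. Add Lemmas 3 and 4, take the supremum over $\Pi$, and let $\delta\downarrow0$. This gives

$$\mathrm{Reg}_T+\mathbb EP_{T+1}\le16\,\mathbb E\Psi+1 . \tag{6}$$

Theorem 1 follows from $P_{T+1}\ge0$ and $\Psi\le\Phi_T$.

Next, $\mathrm{Reg}_T\ge-2\Gamma T$ and $\Psi\le\sum_nw_nL_n\le\Gamma T$. So (6) gives $\mathbb EP_{T+1}\le1+18\Gamma T$. By Markov's inequality, with probability at least $1-\rho$,

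$$q(T+1)\le\frac1{\eta_{T+1}}\ln\frac{1+18\Gamma T}{\rho\,\beta_{T+1}}.$$

The queue update gives

$$\sum_{t\le T}d_t\le q(T+1)+(1+H)\sum_{t\le T}\eta_t\le q(T+1)+\sqrt{(1+H)T\ln(T+1)}.$$

This proves the bound in Theorem 2. Taking $\rho=(T+1)^{-2}$ and applying the Borel–Cantelli lemma gives the almost sure statements. □

### F. Proof of Lemma 5

We first recall the maximal inequality, with its short proof. For a finite nonnegative sequence $y$, let $y^*_\tau$ be its largest average over an interval containing $\tau$. We claim that

$$\|y^*\|_2\le4\|y\|_2 . \tag{7}$$

The set $\{y^*>x\}$ is the union of the intervals with average above $x$. A minimal subfamily with the same union covers each point at most twice. Hence $x\,|\{y^*>x\}|\le2\sum_{\tau:y^*_\tau>x}y_\tau$. Integration gives

$$\|y^*\|_2^2=\int_0^\infty2x\,|\{y^*>x\}|\,dx\le4\sum_\tau y_\tau y^*_\tau ,$$

and Cauchy–Schwarz yields (7).

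Now fix a set $\mathcal J$ of arms. Put

$$\Lambda=\sum_{n\in\mathcal J}L_n,\qquad y_\tau=\sum_{n\in\mathcal J\cap\mathcal N_\tau}p_n,$$

so that $\sum_\tau y_\tau=\Lambda/16$. Let $\mathcal E_n\subseteq I_n$ be the subtasks at which arm $n$ receives a token. These sets are disjoint, and $|\mathcal E_n|=L_n$.

Because $I_n$ is an interval, the average of $y$ over $I_n$ is at most $y^*_\tau$ for each $\tau\in\mathcal E_n$. Therefore

$$\|y\|_2^2=\frac1{16}\sum_{n\in\mathcal J}\frac{L_n}{|I_n|}\sum_{\tau\in I_n}y_\tau\le\frac1{16}\sum_{n\in\mathcal J}\sum_{\tau\in\mathcal E_n}y^*_\tau\le\frac{\sqrt\Lambda}{16}\|y^*\|_2\le\frac{\sqrt\Lambda}4\|y\|_2 .$$

Thus $\|y\|_2^2\le\Lambda/16$. Bonferroni's inequality and independence now give

$$\sum_\tau\mathbb P\big(\xi_n=1\text{ for some }n\in\mathcal J\cap\mathcal N_\tau\big)\ge\sum_\tau\Big(y_\tau-\frac{y_\tau^2}2\Big)\ge\frac\Lambda{32}.$$

Apply this to $\mathcal J=\{n:v_n>x\}$ and integrate over $x>0$. □

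### G. Proof of Theorem 3 and Corollary 1

**The instance.** Put $b=\max_n\sigma_n$, $b_n=b-\sigma_n/2$ and $F^{max}=\max_nF_n$. Set

$$a_\tau(n,f)=A^{min}+(1-A^{min})f/F^{max},\qquad g_\tau(n,f)=bf .$$

Accuracy is affine in the frame rate, and revenue is an increasing affine function of accuracy. Both fit the model of [1]. Every decision meets the accuracy constraint.

Draw $\xi_n$ as in Lemma 5. Let $\varepsilon_n=1/(24\sqrt{L_n})$ if $L_n\ge1$, and $\varepsilon_n=0$ otherwise. A sample of arm $n$ equals $b-\sigma_n/2$ with probability $\frac12+\varepsilon_n(\xi_n-p_n)$, and equals $b+\sigma_n/2$ otherwise.

Decision $(n,f)$ then has mean profit $fY_n$, where $Y_n=\sigma_n\varepsilon_n(\xi_n-p_n)$. The $Y_n$ are independent and centered. Expectations below include the draw of $\xi$.

**The benchmark's profit.** The best profit from arm $n$ is $Z_n=F_nY_n^+-(-Y_n)^+$. Its mean is $(F_n-1)\mathbb EY_n^+\ge0$. Let $M_\tau=\max_{n\in\mathcal N_\tau}Z_n$. We claim that

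$$\mathbb EM_\tau\ge\tfrac12\,\mathbb EM_\tau^+ .$$

For a single arm, this follows from $F_n\ge2$. Otherwise split $\mathcal N_\tau$ into two nonempty groups. Their maxima $M'$ and $M''$ are independent and have nonnegative means. Jensen's inequality gives $\mathbb EM_\tau\ge\mathbb E(M')^+$, and likewise for $M''$. The claim follows from $M_\tau^+\le(M')^++(M'')^+$.

Since $p_n\le1/16$, we have $M_\tau^+\ge\frac{15}{16}\max_{n\in\mathcal N_\tau}w_n\varepsilon_n\xi_n$. Lemma 5 gives

$$\sum_\tau\mathbb EM_\tau\ge\frac12\cdot\frac{15}{16}\cdot\frac1{32}\cdot\frac\Psi{24}\ge6\cdot10^{-4}\,\Psi . \tag{8}$$

**The dispatcher's profit.** Let $m_n$ count the dispatches to $n$, and let $\chi_n\in[0,F_n|I_n|]$ be the sum of their frame rates. The expected profit is

$$\sum_n\mathbb E[Y_n\chi_n]=\sum_{n:L_n\ge1}\sigma_n\varepsilon_np_n(1-p_n)\big(\mathbb E[\chi_n\mid\xi_n=1]-\mathbb E[\chi_n\mid\xi_n=0]\big).$$

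Fix $n$ with $L_n\ge1$. Compare the joint laws of the history and the other bits under $\xi_n=0$ and $\xi_n=1$. By the chain rule [20, Lemma 15.1], their relative entropy is $\mathbb E[m_n\mid\xi_n=0]$ times the relative entropy of one sample.

For Bernoulli laws, $\mathrm{kl}(x,y)\le(x-y)^2/(y(1-y))$. Here $|x-y|=\varepsilon_n$ and $y\in[\frac12,\frac12+\frac1{24}]$, so one sample contributes at most $5\varepsilon_n^2$. Pinsker's inequality bounds the total variation distance by $1.6\,\varepsilon_n\sqrt{\mathbb E[m_n\mid\xi_n=0]}$.

Use $(1-p_n)\mathbb E[m_n\mid\xi_n=0]\le\mathbb Em_n$ and $\varepsilon_n^2p_n|I_n|=1/9216$. The expected profit is then at most

$$\frac{1.6}{9216}\sum_{n:L_n\ge1}w_n\sqrt{\mathbb Em_n}.$$

By the arithmetic–geometric mean inequality and Lemma 1,

$$\sum_{n:L_n\ge1}w_n\sqrt{\mathbb Em_n}\le\frac12\sum_{n:L_n\ge1}w_n\Big(\sqrt{L_n+1}+\frac{\mathbb Em_n}{\sqrt{L_n+1}}\Big)\le\Big(1+\frac1{\sqrt2}\Big)\Psi .$$

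So the dispatcher earns at most $3\cdot10^{-4}\Psi$ in expectation.

**Conclusion.** Together with (8), the regret averaged over $\xi$ is at least $3\cdot10^{-4}\Psi\ge10^{-4}\Phi_T$. Some fixed $\xi$ attains this bound, which proves Theorem 3.

For Corollary 1, arms confined to single slots make (3) additive over slots. Thus $\mathbb E\Phi_T=T\varphi$, and the first part follows from Theorem 1.

For the second part, repeat the given slot with fresh arms. The token counts repeat as well, so the prior above is the same in every slot and does not depend on $T$. It defines an i.i.d. environment with $Tp^{opt}=\sum_\tau\mathbb EM_\tau$. The averaged regret bound just proved applies for every $T$. □

### H. Proof of Proposition 1

Under the conditioning, the price and a maximizer $n^*_\tau$ of each $z_\tau$ are fixed. The samples of the task's arms keep their distributions. All sums below are over this task. Put $\Lambda=(1+\ln(K+1))\sum_nw_n^2$ and $u=\Delta/6$.

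Lemma 2 and the token rule give

$$\sum_\tau\mathbb E(D_{n^*_\tau,\tau}-u)^+\le\frac4u\sum_\tau\max_{n\in\mathcal N_\tau}\frac{w_n^2}{\ell_n(\tau)+1}=\frac4u\sum_nw_n^2\sum_{k=1}^{L_n}\frac1k\le\frac{4\Lambda}u .$$

The first dispatch to arm $n$ has $(Q_\tau-2u)^+\le(w_n-2u)^+\le w_n^2/(8u)$. Its later dispatches contribute at most

$$\sum_{k\ge1}\big(F_n(c_n-\hat c_{n,k})-u\big)^++\sum_{k\ge1}\Big(w_n\sqrt{\ln(K+1)/k}-u\Big)^+ .$$

The first series has expectation at most $w_n^2/(2u)$. Comparison with an integral bounds the second by $w_n^2\ln(K+1)/u$. Hence $\mathbb E\sum_\tau(Q_\tau-2u)^+\le\Lambda/u$.

By (5),

$$r_\tau\mathbf 1\{r_\tau\ge\Delta\}\le2(r_\tau-3u)^+\le2(D_{n^*_\tau,\tau}-u)^++2(Q_\tau-2u)^+ .$$

The expected total is at most $10\Lambda/u=60\Lambda/\Delta$. □

### I. Proof of Proposition 2

Place the arms at the leaves of a complete binary tree of depth $J$, and identify each node with its set of leaves. For each internal node $v$, offer exactly the arms in $v$ for $|v|$ subtasks. Take $b_n=0$, so that $c_n\in[0,1]$.

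There are $S=NJ$ subtasks. Each level can give one subtask to every arm. With Cauchy–Schwarz, this shows that $\Phi_T=N\sqrt J$.

Form a pool $\mathcal R$ by keeping each arm independently with probability $1/J$. When $v\cap\mathcal R\ne\emptyset$, run Algorithm 2 on $v\cap\mathcal R$ with price zero. Otherwise choose any arm of $v$ and discard its sample.

On subtasks of the first kind, Lemma 3 bounds the regret against the best available pool member by $16\,\mathbb E\sqrt{|\mathcal R|S}\le16N$.

It remains to bound the loss from using the pool. Take the minimum cost over an empty set to be 1, and let $\mathcal C_x=\{n:c_n\le x\}$. The expected loss is at most

$$\sum_v|v|\,\mathbb E\Big[\min_{v\cap\mathcal R}c_n-\min_vc_n\Big]=\int_0^1\sum_{v:\,v\cap\mathcal C_x\ne\emptyset}|v|\,(1-1/J)^{|v\cap\mathcal C_x|}\,dx .$$

Fix $x$ and put $r=\lceil J\ln J\rceil$. Nodes with $|v\cap\mathcal C_x|>r$ contribute at most $NJe^{-r/J}\le N$.

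The other nodes in the sum lie at or below pairwise disjoint maximal nodes $v_0$ with $1\le|v_0\cap\mathcal C_x|\le r$. At depth $d$ below $v_0$, at most $\min\{2^d,r\}$ nodes meet $\mathcal C_x$, and each has size $2^{-d}|v_0|$. Their total contribution is at most

$$|v_0|\sum_{d\ge0}\min\{1,r2^{-d}\}\le|v_0|(3+\log_2r).$$

Summing over $v_0$, the whole regret is at most $N(20+\log_2r)=O(N\log J)$. □
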